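\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\estat}{e_{\mathrm{stat},\Theta}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hard}{Hard}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A Short Proof of the Guarantee for Learning\\
Influence-Receptivity Network Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The influence-receptivity model of Yu, Gupta and Kolar explains a sequence of
noisy adjacency matrices by two sparse nonnegative node-topic matrices. Their
main theorem says that gradient descent with hard thresholding approaches these
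matrices linearly, up to statistical error. Its proof is delegated to a general
theory of sparse low-rank recovery. In this paper we give a short and
self-contained proof. The objective is written in terms of one bilinear product,
and a one-line identity for this product controls the initialization, the
curvature, the step size and the nonlinear remainder. The argument also shows
that, for large samples, any thresholding level at or above the true sparsity
suffices.
\end{abstract}

\section{Introduction}

The links observed among a fixed set of people depend on what is being
discussed. Yu, Gupta and Kolar \cite{YGK19} model this by giving every node an
influence and a receptivity on each topic. They estimate these quantities by
gradient descent with hard thresholding on a penalized least squares objective.
Their main theorem, which treats known topic distributions, bounds the squared
error by a geometrically decreasing term plus a multiple of the squared
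statistical error. They obtain it by invoking the contraction lemma of
\cite{YGK20}, where the substance of the proof lies.

In this paper we prove the theorem directly. Apart from a constant and a noise
term, the loss and the penalty together form the squared norm of a single
quadratic map. The derivative of this map at the current iterate defines a norm
on the parameters, and in that norm a gradient step is analyzed by completing a
square. We need no bound on the size of the gradient at the iterates, no separate
treatment of the penalty, and no perturbation theorem for singular vectors. The
only matrix result we use is that the leading term of a singular value
decomposition (SVD) is a best rank-1 approximation in Frobenius norm.

\paragraph{Notation}
There are $p$ nodes, $K$ topics and $n$ observations. For vectors, matrices and
tuples of these, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the entrywise Euclidean
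inner product and norm. We write $\|A\|_2$ for the spectral norm, $\|A\|_0$ for
the number of nonzero entries, and $[A]_+$ for the entrywise positive part. The
array $[A]_S$ agrees with $A$ on the index set $S$ and is zero elsewhere.

\section{Model}

The unknown parameter is a nonnegative matrix
$B^*=[B_1^*,B_2^*]\in\RR^{p\times 2K}$. The columns $u_k^*$ of $B_1^*$ record
influence, and the columns $v_k^*$ of $B_2^*$ record receptivity. Observation $i$
has a known probability vector $m_i\in\RR^K$ of topics and equals
\[
X_i=\sum_{k=1}^K m_{ik}\Theta_k^*+E_i,\qquad \Theta_k^*=u_k^*v_k^{*\top},
\]
where the $E_i$ are independent and centered. As in \cite{YGK19}, each
$\Theta_k^*$ has rank exactly 1, and the scale of its factors is fixed by taking
$B^*$ to be \emph{balanced}: $\|u_k^*\|=\|v_k^*\|$ for all $k$.

\paragraph{Related Works}
The closest work is \cite{YGK20}, which underlies the only earlier proof we know.
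It allows arbitrary rank and general losses, which we do not attempt. Its
contraction lemma is stated for one matrix, with row-wise thresholding, a
thresholded starting point and no sign constraint, so it has to be adapted to the
present algorithm. Other local analyses of factored gradient methods include
\cite{CW15,Tu16,ZL16}, the survey \cite{CLC19}, and the recent framework
\cite{CX26}, which concerns iterations without a penalty or thresholding.

Several ingredients below are known. That a balancing penalty cancels the cross
term of an asymmetric factorization goes back to \cite{Tu16,ZL16,GJZ17}, and our
identity \eqref{eq:identity} is a rank-1 form of this cancellation. Expanding the
quadratic map at the current point is a device of \cite{GJZ17}. The three-point
identity in Appendix~\ref{app:gradient} is standard for proximal methods.
Restricting a step to a union of supports is used in \cite{BD09}. Bounds like
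Lemma~\ref{lem:hard} are due to \cite{Li16} and, in sharp form, \cite{SL18}. For
the stability of the support near a sparse point, see for instance \cite{VR21}.
Our contribution is the short argument that combines these ideas, with one
identity serving both the initialization and the iteration.

\section{Optimization}

For $B=[B_1,B_2]$ with columns $u_k$ and $v_k$, let
$\Theta(B)=(u_kv_k^\top)_{k\le K}$. Given $\lambda>0$, the objective of
\cite{YGK19} is
\[
F(B)=f\big(\Theta(B)\big)+\frac\lambda2\sum_{k=1}^K\big(\|u_k\|^2-\|v_k\|^2\big)^2,
\qquad
f(\Theta)=\frac1{2n}\sum_{i=1}^n\Big\|X_i-\sum_{k=1}^K m_{ik}\Theta_k\Big\|^2 .
\]

\paragraph{Initialization.}
Let $\widehat\Theta$ minimize $f$ without constraints. The starting point
$B^{(0)}$ is balanced, and $u_k^{(0)}v_k^{(0)\top}$ is the leading SVD term of
$\widehat\Theta_k$. This leaves the sign of the pair $(u_k^{(0)},v_k^{(0)})$
open, a choice that is implicit in \cite{YGK19}. We take the sign for which the
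positive part of the pair has at least the norm of the negative part.

\paragraph{Algorithm.}
Let $\Hard(A,s)$ retain $s$ largest entries of $A$, with ties broken arbitrarily.
Algorithm~1 of \cite{YGK19} is the iteration
\begin{equation}\label{eq:algorithm}
B_j^{(t+1)}=\Hard\Big(\big[B_j^{(t)}-\eta\nabla_{B_j}F(B^{(t)})\big]_+,\,s\Big),
\qquad j=1,2 .
\end{equation}

\section{Theoretical result}

We begin with the two conditions of \cite{YGK19}. Proofs are collected in the
Appendix.

\paragraph{Topic Condition (TC).}
The matrix $H=\frac1n\sum_i m_im_i^\top$ satisfies $H\succeq\mu I_K$ for a
constant $\mu>0$.

Since $H$ has trace at most 1, we also have $H\preceq I_K$. Let $H$ act on tuples
of matrices by $(H\Delta)_k=\sum_\ell H_{k\ell}\Delta_\ell$. Then
\begin{equation}\label{eq:gradf}
\nabla f(\Theta)=G+H(\Theta-\Theta^*),\qquad
G_k=-\frac1n\sum_{i=1}^n m_{ik}E_i .
\end{equation}

\paragraph{Sparsity Condition (SC).}
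Each of $B_1^*$ and $B_2^*$ has at most $s^*$ nonzero entries.

\paragraph{Distance and statistical error.}
The error of $B$ is $d(B,B^*)=\|B-B^*\|$. The statistical error of \cite{YGK19}
is
\[
\estat=\sup\big\{\ip G\Delta:\ \|\Delta\|=1,\ \rank(\Delta_k)\le2
\text{ and }\|\Delta_k\|_0\le s\text{ for all }k\big\}.
\]
(The two constraints are printed there as equalities;
Appendix~\ref{app:stat} covers that reading too.) The proof uses a related
quantity. Let $e_*\le\|G\|$ be the least number such that
$|\ip G\Delta|\le e_*\|\Delta\|$ whenever
\begin{equation}\label{eq:tangent}
\Delta=\big(u_k^*y_k^\top+x_kv_k^{*\top}\big)_{k\le K},\qquad
\sum_k\|x_k\|_0\le2s,\quad\sum_k\|y_k\|_0\le2s .
\end{equation}

\begin{lemma}\label{lem:stat}
Under (SC), $e_*^2\le4s^*\estat^2$.
\end{lemma}

\paragraph{Sample size.}
Let $b_{\min}$ be the smallest nonzero entry of $B^*$, and put
\[
\sigma=\min_k\|\Theta_k^*\|,\quad
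\gamma=\frac\sigma2\min\{\mu,4\lambda\},\quad
\Lambda=\max\{1,4\lambda\},\quad
\rho^2=\min\Big\{\frac{\gamma}{16\Lambda},\frac{b_{\min}^2}{4}\Big\}.
\]
The sample size enters only through the inequality
\begin{equation}\label{eq:large}
10\,\|G\|^2\le\mu\gamma\rho^2 .
\end{equation}
It holds for large $n$ as soon as $G\to0$, which is also what \cite{YGK19} relies
on for its initialization. For example, if $\mathbb E\|E_i\|^2\le\nu$ for all
$i$, then $\mathbb E\|G\|^2\le\nu/n$, and \eqref{eq:large} fails with probability
at most $10\nu/(n\mu\gamma\rho^2)$. The definitions and \eqref{eq:large} give
\begin{equation}\label{eq:small}
8\rho\le\sqrt{2\sigma},\qquad \|G\|\le\gamma/8,\qquad \gamma\le\mu\sigma/2 .
\end{equation}

\paragraph{A bilinear product.}
For $B$ with columns $u_k,v_k$ and $W$ with columns $x_k,y_k$, define
\[
B\circ W=\Big(\big(u_ky_k^\top+x_kv_k^\top\big)_{k\le K},\
\big(u_k^\top x_k-v_k^\top y_k\big)_{k\le K}\Big).
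\]
This product is symmetric and bilinear. We call its first component the
\emph{matrix part}. On expanding the squares, the terms
$\pm2(u_k^\top x_k)(v_k^\top y_k)$ cancel, which leaves
\begin{equation}\label{eq:identity}
\|B\circ W\|^2=\sum_k\Big(\|u_k\|^2\|y_k\|^2+\|v_k\|^2\|x_k\|^2
+(u_k^\top x_k)^2+(v_k^\top y_k)^2\Big).
\end{equation}
Dropping the last two terms, or bounding them by Cauchy--Schwarz, we get
\begin{equation}\label{eq:product}
\min_k\min\{\|u_k\|,\|v_k\|\}\cdot\|W\|\ \le\ \|B\circ W\|\ \le\
\max_k\|(u_k,v_k)\|\cdot\|W\| .
\end{equation}
With the weighted inner product
$\ip{(\Delta,\tau)}{(\Delta',\tau')}_H=\ip{H\Delta}{\Delta'}+4\lambda\,\tau^\top\tau'$,
equation \eqref{eq:gradf} and the balance of $B^*$ turn the objective into
\begin{equation}\label{eq:F}
F(B)=f(\Theta^*)+\ip{G}{\Theta(B)-\Theta^*}
+\tfrac18\|B\circ B-B^*\circ B^*\|_H^2 .
\end{equation}

The lower bound in \eqref{eq:product} already locates the starting point.

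\begin{lemma}\label{lem:init}
Under (TC) and \eqref{eq:large}, $d(B^{(0)},B^*)\le\rho$.
\end{lemma}

We can now state the main theorem of \cite{YGK19}, with explicit constants.

\begin{theorem}\label{thm:main}
Assume (TC) and (SC). Let $s=cs^*$ be an integer with $c\ge1$, and let
\begin{equation}\label{eq:step}
0<\eta\le\frac1{4\Lambda\|B^{(0)}\|_2^2}.
\end{equation}
If $n$ is large enough that \eqref{eq:large} holds, then for every $T\ge0$ the
iterates \eqref{eq:algorithm} satisfy
\begin{align}
d^2(B^{(T)},B^*)&\le\beta^T d^2(B^{(0)},B^*)+\frac{10}{\mu\gamma}\,e_*^2
\label{eq:main}\\
&\le\beta^T d^2(B^{(0)},B^*)+C\,\estat^2,\label{eq:source}
\end{align}
where $\beta=1-\eta\gamma/4<1$ and $C=40s^*/(\mu\gamma)$. If
$c\ge64/(\eta\gamma)^2$, one may take $\rho^2=\gamma/(16\Lambda)$ in
\eqref{eq:large}, so that nothing depends on $b_{\min}$.
\end{theorem}

\begin{remark}\label{rem:step}
The step size condition of \cite{YGK19}, with its smoothness constant
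$L_\Theta=1$, is $\eta\le1/\big(32(1+\mu)\|B^{(0)}\|_2^2\big)$. It implies
\eqref{eq:step} for all $\lambda\le2$. The theorem there does not mention
$\lambda$, but the lemma it invokes has $\lambda=1/2$. For large $\lambda$ the
step size must shrink as in \eqref{eq:step}, since otherwise the conclusion is
false (Appendix~\ref{app:examples}).
\end{remark}

\begin{remark}\label{rem:stat}
The factor $s^*$ in $C$ arises because $\estat$ counts nonzero entries, and with
that definition it cannot be removed (Appendix~\ref{app:examples}). The
statistical error in \cite{YGK20} instead allows rank 2 with $2s+s^*$ nonzero
rows and columns. Every block in \eqref{eq:tangent} has this form, so
\eqref{eq:main} holds for that error with no such factor. For $\lambda=1/2$, the
contraction factor in \cite{YGK20} is at least
$(1+2/\sqrt{c-1})(1-\eta\gamma/10)$. It is below 1 only if
$c>64/(\eta\gamma)^2$, and the error constant there is then at least
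$10/(\mu\gamma)$. Thus the shorter proof loses nothing in either constant.
\end{remark}

\section{Conclusion}

We have derived the convergence guarantee for the influence-receptivity model
from the identity \eqref{eq:identity}, a completed square, and a counting bound
for thresholding. We have not considered the further result of \cite{YGK19} on
unknown topic distributions. It would be interesting to find an equally short
argument for topic matrices of higher rank, where rotations of the factors make
the lower bound in \eqref{eq:product} fail in some directions.

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma \ref{lem:stat}.}\label{app:stat}

\begin{proof}
For $\Delta$ as in \eqref{eq:tangent}, the support of $\Delta_k$ is covered by
$s^*$ partial rows and $s^*$ partial columns, each with at most $2s$ entries. It
therefore splits into $4s^*$ disjoint sets, each with at most $s$ entries lying
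in one row or one column. Let $\Delta^j$ collect the $j$th piece of every block.
Then
\[
|\ip G\Delta|\le\estat\sum_{j=1}^{4s^*}\|\Delta^j\|
\le2\sqrt{s^*}\,\estat\|\Delta\| .\qedhere
\]
\end{proof}

Suppose instead that $\estat$ is defined with $\rank(\Delta_k)=2$ and
$\|\Delta_k\|_0=s$, and that such tuples exist. By permuting and rescaling their
rows and columns we can approach any signed coordinate vector, so $\estat$ bounds
every entry of $G$ in absolute value. A tuple \eqref{eq:tangent} has at most
$4ss^*$ nonzero entries. Hence $e_*^2\le4ss^*\estat^2$, and \eqref{eq:source}
holds with $sC$ in place of $C$.

\subsection{Proof of Lemma \ref{lem:init}.}

\begin{proof}
Write $B=B^{(0)}$ and $\Theta=\Theta(B)$. Each $\Theta_k$ is at least as close to
$\widehat\Theta_k$ as $\Theta_k^*$ is, so \eqref{eq:gradf} and \eqref{eq:small}
give
\[
\|\Theta-\Theta^*\|\le2\|\widehat\Theta-\Theta^*\|\le2\|G\|/\mu<\sigma .
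\]
Therefore $(u_k^\top u_k^*)(v_k^\top v_k^*)=\ip{\Theta_k}{\Theta_k^*}>0$. For
the moment, sign each pair $(u_k,v_k)$ so that both factors are positive. Every
column of $B+B^*$ then has norm at least $\sqrt\sigma$. As $B$ and $B^*$ are
balanced, $(B+B^*)\circ(B-B^*)=2(\Theta-\Theta^*,0)$. By \eqref{eq:product},
\eqref{eq:large} and \eqref{eq:small},
\[
\|B-B^*\|^2\le\frac4\sigma\|\Theta-\Theta^*\|^2
\le\frac{16\|G\|^2}{\mu^2\sigma}\le\rho^2 .
\]
So each pair lies within $\rho$ of a nonnegative vector of norm at least $8\rho$.
Its negative part has norm at most $\rho$ and its positive part at least $7\rho$.
These signs are thus the ones chosen by the initialization.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}

An iteration has two parts, and we give one lemma for each.

\paragraph{Gradient step.}
Here $B$ need not be sparse, so the lemma also applies to $B^{(0)}$.

\begin{lemma}\label{lem:gradient}
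Assume the hypotheses of Theorem~\ref{thm:main}. Let $D=B-B^*$ satisfy
$\|D\|\le\rho$, and let $S$ contain at most $2s$ positions in each of $B_1$ and
$B_2$. Then $\eta\gamma\le1$, and $W=[D-\eta\nabla F(B)]_S$ satisfies
\[
\|W\|^2\le(1-\eta\gamma/2)\|D\|^2+2\eta e_*^2/\mu .
\]
\end{lemma}

\paragraph{Thresholding step.}
Thresholding enlarges the error by at most a bounded factor.

\begin{lemma}\label{lem:hard}
Let $x^*\ge0$ have at most $s^*$ nonzero entries, and let $s=cs^*$ with $c\ge1$.
For any $w$, put $x=\Hard([w]_+,s)$ and $S=\supp x\cup\supp x^*$. Then
\[
\|x-x^*\|^2\le(1+2/\sqrt c)\,\big\|[w-x^*]_S\big\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $D_t=B^{(t)}-B^*$ and suppose that $\|D_t\|\le\rho$. This holds for $t=0$ by
Lemma~\ref{lem:init}. Apply Lemma~\ref{lem:gradient} to $B^{(t)}$ with
$S=\supp B^{(t+1)}\cup\supp B^*$. Since $10e_*^2\le\mu\gamma\rho^2$, it gives
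$\|W\|\le\rho$. Lemma~\ref{lem:hard}, applied to $B_1$ and to $B_2$, then gives
\[
\|D_{t+1}\|^2\le(1+2/\sqrt c)\|W\|^2\le3\rho^2 .
\]
If $\rho\le b_{\min}/2$, then $\|D_{t+1}\|<b_{\min}$, so $B^{(t+1)}$ has no zero
on $\supp B^*$. In that case $S=\supp B^{(t+1)}$ and $D_{t+1}=W$. If instead
$c\ge64/(\eta\gamma)^2$, then $2/\sqrt c\le\eta\gamma/4$. In both cases, using
$\eta\gamma\le1$,
\[
\|D_{t+1}\|^2\le(1+\eta\gamma/4)\|W\|^2
\le\beta\|D_t\|^2+(1-\beta)\frac{10e_*^2}{\mu\gamma}\le\rho^2 .
\]
By induction this holds for all $t$. Iterating it gives \eqref{eq:main}, and
Lemma~\ref{lem:stat} gives \eqref{eq:source}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gradient}.}\label{app:gradient}

\begin{proof}
Define $\ip V{V'}_B=\ip{B\circ V}{B\circ V'}_H$. Both $B$ and $B^{(0)}$ lie
within $\rho\le\sqrt{2\sigma}/8$ of $B^*$. Hence every column of $B$ has norm at
least $\sqrt\sigma-\rho\ge\sqrt{\sigma/2}$, and
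$\|(u_k,v_k)\|\le\frac97\|(u_k^{(0)},v_k^{(0)})\|\le2\|B^{(0)}\|_2$. The form
$\ip\cdot\cdot_H$ has eigenvalues between $\min\{\mu,4\lambda\}$ and $\Lambda$,
so \eqref{eq:product} and \eqref{eq:step} give
\begin{equation}\label{eq:norms}
\gamma\|V\|^2\le\|V\|_B^2\le\|V\|^2/\eta\qquad\text{for all }V .
\end{equation}
In particular $\eta\gamma\le1$.

Let $\Delta$ and $\Delta^*$ be the matrix parts of $B\circ W$ and $B^*\circ W$.
Differentiating \eqref{eq:F} and using
$B\circ B-B^*\circ B^*=2B\circ D-D\circ D$, we obtain
\[
\ip{\nabla F(B)}W=\ip DW_B+R,\qquad
R=\ip G\Delta-\tfrac12\ip{D\circ D}{B\circ W}_H .
\]
To bound $R$, note that by \eqref{eq:product} and \eqref{eq:norms},
\[
\|D\circ D\|_H\le\sqrt\Lambda\,\rho\|D\|\le\tfrac14\|D\|_B,\qquad
\|\Delta-\Delta^*\|\le\|D\circ W\|\le\|D\|_B\|W\|_B/\gamma .
\]
The tuple $\Delta^*$ has the form \eqref{eq:tangent}, and $e_*\le\|G\|\le\gamma/8$.
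Thus
\[
|\ip G\Delta|\le e_*\|\Delta^*\|+\|G\|\,\|\Delta-\Delta^*\|
\le e_*\|\Delta\|+\tfrac\gamma4\|\Delta-\Delta^*\| .
\]
Since $\sqrt\mu\,\|\Delta\|\le\|W\|_B$ by (TC), these bounds combine to
\[
|R|\le a\|W\|_B,\qquad a=\tfrac12\|D\|_B+e_*/\sqrt\mu .
\]

Finally, $W$ is an orthogonal projection of $D-\eta\nabla F(B)$, so
$\|W\|^2=\ip W{D-\eta\nabla F(B)}$. We rearrange this, apply \eqref{eq:norms} to
$W-D$, and complete the square:
\begin{align*}
\|W\|^2&=\|D\|^2-\|W-D\|^2-2\eta\ip DW_B-2\eta R\\
&\le\|D\|^2-\eta\big(\|D\|_B^2+\|W\|_B^2-2a\|W\|_B\big)\\
&\le\|D\|^2-\eta\|D\|_B^2+\eta a^2 .
\end{align*}
The lemma follows from $a^2\le\frac12\|D\|_B^2+2e_*^2/\mu$ and
$\|D\|_B^2\ge\gamma\|D\|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hard}.}

\begin{proof}
Replacing $w$ by $[w]_+$ leaves $x$ unchanged and increases no $|w_j-x_j^*|$, so
assume $w\ge0$. Let $I=\supp x$ and $M=S\setminus I$, and put
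$\alpha=\|[w-x^*]_I\|$ and $\delta=\|[w-x^*]_M\|$.

We claim that $\|[w]_M\|\le\alpha/\sqrt c$. If $|I|<s$, then $[w]_M=0$.
Otherwise $I\setminus\supp x^*$ has at least $s-s^*+|M|\ge c|M|$ positions. At
each of them $x^*$ vanishes and $w$ is at least as large as anywhere on $M$,
which proves the claim. Hence
\[
\|x-x^*\|^2=\alpha^2+\|[x^*]_M\|^2\le\alpha^2+(\delta+\alpha/\sqrt c)^2
\le(1+2/\sqrt c)(\alpha^2+\delta^2).\qedhere
\]
\end{proof}

\subsection{Examples for Remarks \ref{rem:step} and \ref{rem:stat}.}
\label{app:examples}

These examples concern the form of the statement and are not part of the proof.
In both, $K=1$ and $\mu=1$, and $\bar\zeta$ is the mean of independent standard
normal variables $\zeta_1,\dots,\zeta_n$.

\paragraph{The step size must depend on $\lambda$.}
Let $\mathbf e_1,\mathbf e_2$ be coordinate vectors, $u^*=v^*=\mathbf e_1$ and
$E_i=\zeta_i\mathbf e_1\mathbf e_2^\top$. With probability $1/2$ we have
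$\bar\zeta<0$. Putting $r=(1+\bar\zeta^2)^{1/4}$, we then have
$B^{(0)}=[r\mathbf e_1,(\mathbf e_1+\bar\zeta\mathbf e_2)/r]$. The gradient
vanishes there, so $B^{(1)}=[r\mathbf e_1,\mathbf e_1/r]$. Near $B^*$, an
iteration sends $[x\mathbf e_1,y\mathbf e_1]$ to
$[x'\mathbf e_1,y'\mathbf e_1]$, where
\[
x'-y'=(x-y)\big(1+\eta(xy-1)-2\eta\lambda(x+y)^2\big).
\]
At $x=y=1$ the last factor is $1-8\eta\lambda$. If $\eta\lambda>1/4$, the nonzero
difference $x-y$ therefore grows geometrically in size until the iterates leave a
neighborhood of $B^*$ that does not depend on $n$. But for any $\beta\in(0,1)$ and
fixed $C$, the right side of \eqref{eq:source} is $O(\bar\zeta^2)$ uniformly in
$T$. So \eqref{eq:source} fails for small $\bar\zeta<0$ when, say, $\eta=1/200$
and $\lambda=100$, although the step size condition of \cite{YGK19} holds.

\paragraph{The constant $C$ must grow with $s^*$.}
Let $u^*=v^*$ be a unit vector with $s^*$ equal nonzero entries, and let
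$E_i=\zeta_i\Theta^*$. For $|\bar\zeta|<1$, every iterate equals
$(1+\bar\zeta)^{1/2}B^*$, and its squared error is asymptotic to $\bar\zeta^2/2$
as $\bar\zeta\to0$. The entries of $G$ have size at most $|\bar\zeta|/s^*$, so
$\estat^2\le c\bar\zeta^2/s^*$. Letting $T\to\infty$ in \eqref{eq:source} forces
$C\ge s^*/(2c)$.

\end{document}
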